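# Symmetric $K$-user Interference Channels: Achievable Secure Degrees of Freedom from One Random Projection

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of He and Yener's lower bounds on the degrees of freedom, with and without (weak) secrecy, of the real symmetric three-user Gaussian interference channel. Each source projects a vector of integer digits onto a line and sends the fractional part. One union bound replaces the nested lattice codes, the layers and the power allocation, and the same decoder serves strong and weak interference. The resulting bounds hold for every nonzero direct gain and imply the original ones. The same tools also recover the secrecy rate under very strong interference, and they extend to $K>3$ users.

## I. INTRODUCTION

When interfering signals are aligned, they leave room for the intended signal and they conceal one another. The symmetric Gaussian interference channel with confidential messages, with direct gain $b$ and cross gains $1$, is a basic model in which to measure both effects.

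For three users, He and Yener [1] give explicit achievable degrees of freedom, with and without secrecy, when $0<b^2<6-4\sqrt2$ or $b^2>3/2$. Their proof builds on the layered scheme of [2]. It needs the good nested lattices of [3], Gaussian approximations of dithered codewords, control of the modulus operation at each layer, and a power allocation for each of two decoding orders. The leakage is bounded through a representation theorem for sums of lattice codewords.

Without secrecy, reference [4] shows that rational and irrational gains behave differently. Reference [5] achieves $3/2$ degrees of freedom for every irrational $b$, and treats rational $b$ case by case with layered constellations. Reference [6] expresses degrees of freedom through information dimension. Reference [7] converts this into an entropy formula by means of Hochman's theorem on self-similar measures. With secrecy, references [8], [9] treat almost all channel gains, which does not cover a prescribed symmetric channel. We know of no derivation of the bounds of [1] for rational $b$ from these works.

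In this paper, we prove the bounds of [1] in full with a single-layer scalar input. A random linear form of i.i.d. digits is split into its integer and fractional parts. The integer part becomes a time-sharing variable, which costs no power, and the fractional part is transmitted. Secrecy then follows from a capacity count: what a destination spends on its own message is not available for eavesdropping. Apart from basic entropy inequalities, the only result we import is the textbook random coding theorem for the multiple access channel.

Several ingredients are borrowed. The projection argument is a real-valued form of Slepian–Wolf binning [10], with a linear hash shared among users as in [11], and it uses the elementary estimate behind Marstrand's theorem [12]. Signaling with real linear forms appears in [5], and fixing a bin index to obtain a channel code appears in [13]. The wiretap code and the idea of counting dimensions follow [8]. References [14], [15] obtain lattice coding rates from linear codes and quantized Gaussians, and Section V is in their spirit. Reference [16] uses quantized Gaussians to get a bound of similar shape in additive combinatorics. Our contribution is to let one projection serve as both the hash and the modulation, which removes the layers.

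Section II gives the model and the bounds to be proved. Section III develops the tools, and Section IV completes the proof. Section V, which the main result does not need, treats very strong interference. Section VI contains closing remarks.

## II. SYSTEM MODEL

Destination $k$ receives

$$Y_k=bX_k+\sum_{j\ne k}X_j+Z_k,\qquad k=1,\dots,K, \tag{1}$$

where $b\neq0$ is a real constant and the noises are i.i.d. standard Gaussian. Every codeword has average power at most $P$. The messages $W_k$ are independent and uniform, and the sources may use private randomness. Destination $k$ must decode $W_k$ with vanishing error probability. As in [1], secrecy over $N$ channel uses means

$$\tfrac1N I(W_2,\dots,W_K;Y_1^N)\to0, \tag{2}$$

and likewise at the other destinations.

Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$. Let $D$ be the lower limit, as $P\to\infty$, of the sum capacity divided by $\frac12\log P$. Let $D_e$ be the same quantity under the secrecy constraints. We take $K=3$ unless stated otherwise.

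Put $\beta=b^2+2$ and

$$\alpha=\begin{cases}\dfrac{2-3b^2+\sqrt{4-12b^2+b^4}}{4b^4},&0<b^2<6-4\sqrt2,\\[2ex] \dfrac{b^2+\sqrt{b^4+4}}{4},&b^2>3/2.\end{cases} \tag{3}$$

Our goal is [1, Theorems 2 and 3], which state that in these two ranges

$$D\ge\frac32-\frac{1.5}{\log(\alpha\beta+1)},\qquad D_e\ge\left[\frac34-\frac{3.75}{\log(\alpha\beta+1)}\right]^+. \tag{4}$$

## III. CODING TOOLS

### A. Random Projection

Let $(A^L,B^L)$ consist of $L$ i.i.d. copies of a pair $(A,B)$, where $A$ takes finitely many real values, any two at least $\delta>0$ apart. Let $g$ be uniform on $[0,1]^L$ and independent of $(A^L,B^L)$. Fix $r>\rho>H(A|B)$. Suppose a decoder knows $g$, $B^L$ and a number $y$ with

$$\left|y-2^{Lr}\langle g,A^L\rangle\right|\le L. \tag{5}$$

The decoder lists the sequences $a$ with $p(a|B^L)\ge2^{-L\rho}$. There are at most $2^{L\rho}$ of them. By the law of large numbers, $A^L$ is among them with probability tending to 1. The decoder outputs a listed sequence that satisfies (5) in place of $A^L$.

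A wrong sequence $a$ can pass this test only if $|\langle g,a-A^L\rangle|\le2L2^{-Lr}$. Some coordinate of $a-A^L$ has magnitude at least $\delta$. Once the other coordinates of $g$ are fixed, the inequality confines that coordinate of $g$ to an interval of length at most $4L2^{-Lr}/\delta$. Hence it holds for some wrong listed sequence with probability at most $4L2^{-L(r-\rho)}/\delta$, which tends to 0. Neither failure event involves $y$, so we have proved the following.

*Lemma 1:* If $r>H(A|B)$, then with probability tending to 1 as $L\to\infty$, $A^L$ is recovered from $g$, $B^L$ and any $y$ satisfying (5).

### B. Digits

Let $G$ be a standard Gaussian conditioned on $|G|\le\lambda$. Our digit is $U=\lfloor\lambda G\rfloor$, which takes finitely many values. Write $\sigma^2=\operatorname{Var}U$ and $\eta=\frac12\log(2\pi e\lambda^2)$.

As $\lambda\to\infty$, we have $h(G)\to\frac12\log2\pi e$ and $\sigma/\lambda\to1$. Given $U$, the variable $\lambda G$ lies in a unit interval, so

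$$H(U)=h(\lambda G)-h(\lambda G|U)\ge\eta-o(1). \tag{6}$$

For upper bounds, let $A$ be integer valued and let $f(B)$ be an estimate of it. Add an independent $F$, uniform on $[-\frac12,\frac12]$. Then $H(A|B)=h(A+F|B)\le h(A-f(B)+F)$. Since the Gaussian maximizes entropy for a given second moment, for any constant $c>0$,

$$\mathbb E(A-f(B))^2\le(c+o(1))\sigma^2\ \Longrightarrow\ H(A|B)\le\eta+\tfrac12\log c+o(1). \tag{7}$$

Below, $U_1,U_2,U_3$ are independent copies of $U$, and $S=U_2+U_3$. By (7), $H(U)\le\eta+o(1)$ and $H(S)\le\eta+\frac12+o(1)$.

### C. Equivocation Rate

This step is the usual wiretap code, which we include for completeness. Let $(X_k,T_k)$, $k=1,2,3$, be i.i.d. pairs with finitely many values, where $X_k$ is a block of $\ell$ channel inputs and $\mathbb E\|X_k\|^2<\ell P$. Define $T=(T_1,T_2,T_3)$, $V=X_2+X_3+Z_1$ and

$$I_d=I(X_1;Y_1|T),\qquad I_e=I(X_2,X_3;V|T). \tag{8}$$

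Draw $T^N$ i.i.d., and draw the codewords of source $k$ independently from $\prod p(x_k|t_k)$. Let $\mathcal C$ denote the codebooks together with $T^N$. With rates measured per block, the random coding theorem with time sharing [17, Ch. 4] gives vanishing average error probability in the following two tasks:

1. decoding the codeword index of source $k$ from $Y_k^N$, if its codebook has rate below $I_d$;
2. decoding the indices of sources 2 and 3 from $V^N$, within subcodebooks of rate $R_x$ each, if $2R_x<I_e$ and $R_x<I(X_2;V|X_3,T)=I(X_3;V|X_2,T)$.

The last condition is redundant. Indeed, the inputs are independent given $T$, so

$$I_e=I(X_3;V|T)+I(X_2;V|X_3,T)\le2I(X_2;V|X_3,T).$$

Index the codewords of source $k$ by a message $W_k$ of rate below $I_d-I_e/2$ and a private uniform index $J_k$ of rate $R_x=[I_e/2-\varepsilon]^+$. By task 1, destination $k$ decodes both. Write $W=(W_2,W_3)$ and $J=(J_2,J_3)$. Given $\mathcal C$, the output $Y_1^N$ is $V^N$ plus a signal independent of $(W,V^N)$. Therefore

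$$\begin{aligned}I(W;Y_1^N|\mathcal C)&\le I(W;V^N|\mathcal C)\\&=I(W,J;V^N|\mathcal C)-H(J)+H(J|W,V^N,\mathcal C)\\&\le NI_e-2NR_x+o(N)\le2\varepsilon N+o(N).\end{aligned} \tag{9}$$

In the second line, the first term is at most $h(V^N|T^N)-h(Z_1^N)=NI_e$. The last term is $o(N)$ by task 2 and Fano's inequality, and it is zero if $R_x=0$.

Let $\varepsilon\to0$ slowly with $N$. Averaged over $\mathcal C$, the error probabilities and normalized leakages of all users vanish. So does the probability of sending a codeword of excessive power, by the law of large numbers. Fix codes for which the sum of these quantities vanishes, and replace the codewords of excessive power by zero. This alters the outputs only on an event of probability $o(1)$. Conditioning on its indicator shows that the leakage changes by $o(N)$.

Note that $T^N$ is now a fixed part of the code and is never transmitted. Without secrecy, we simply omit $J_k$. This gives the following.

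*Lemma 2:* With inputs as above, all users can simultaneously achieve the rate $I_d/\ell$ without secrecy, and the rate $[I_d-I_e/2]^+/\ell$ with secrecy.

## IV. SECURE DEGREES OF FREEDOM

Let $Q=bU_1+S$. Fix $\lambda$ and two numbers $s,t$ with

$$s>H(U_1|Q),\qquad t>H(Q),\qquad t>s. \tag{10}$$

We first let $P\to\infty$, and choose $\lambda,s,t$ afterwards.

### A. Source Node

Let $L=\lfloor\frac{\log P}{2(t-s)}\rfloor$, and let $g\in[0,1]^L$ be common to all sources. We define the pair $(X_k,T_k)$ from a vector $U_k^L$ of i.i.d. digits by

$$T_k=\left\lfloor2^{Ls}\langle g,U_k^L\rangle\right\rfloor, \tag{11}$$

$$X_k=2^{L(t-s)}\left(2^{Ls}\langle g,U_k^L\rangle-T_k\right). \tag{12}$$

Thus $X_k$ is a single channel input ($\ell=1$), and $0\le X_k<2^{L(t-s)}\le\sqrt P$. Since the digits are bounded, $T_k$ takes $O(L2^{Ls})$ values. Hence, for every $g$,

$$H(T_k)\le Ls+O(\log L). \tag{13}$$

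### B. Destination Node

Given $T$, destination 1 can restore the integer parts:

$$Y_1+2^{L(t-s)}(bT_1+T_2+T_3)=2^{Lt}\langle g,Q^L\rangle+Z_1. \tag{14}$$

Take $g$ uniformly at random. Since $t>H(Q)$ and $\Pr(|Z_1|>L)\to0$, Lemma 1 recovers $Q^L$ from (14). Since $s>H(U_1|Q)$, Lemma 1 then recovers $U_1^L$ from $Q^L$ and $y=T_1$.

For each $L$, fix a $g$ whose error probability is at most the average. By data processing and Fano's inequality,

$$I_d\ge I(U_1^L;Y_1|T)\ge H(U_1^L|T)-o(L)=LH(U)-H(T_1)-o(L). \tag{15}$$

Together with (13), this gives

$$I_d\ge(d-o(1))\tfrac12\log P,\qquad d=\frac{H(U)-s}{t-s}. \tag{16}$$

The leakage needs no separate analysis, because the chain rule gives

$$I_d+I_e=I(X_1,X_2,X_3;Y_1|T)\le C(\beta P). \tag{17}$$

Hence $I_d-I_e/2\ge(3I_d-C(\beta P))/2$, and Lemma 2 yields

$$D\ge3d,\qquad D_e\ge\tfrac32(3d-1). \tag{18}$$

### C. Achievable Degrees of Freedom

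*1) Irrational Gain:* Here $Q$ determines $U_1$, and $H(Q)\le H(U)+H(S)\le2\eta+\frac12+o(1)$. For large $\lambda$, we may take $s=1$ and $t=2\eta+1$. Then $d\to\frac12$ as $\lambda\to\infty$.

*2) Rational Gain:* Write $b=m/n$ in lowest terms with $n\ge1$, and put $\Delta=m^2+2n^2$. The integer $nQ=mU_1+nS$ has variance $\Delta\sigma^2$, so (7) gives

$$H(Q)\le\eta+\tfrac12\log\Delta+o(1). \tag{19}$$

Since $m$ and $n$ are coprime, $Q$ determines the residue $u$ of $U_1$ modulo $n$. The best affine estimate of $U_1$ from $Q$ has mean square error $2\sigma^2/(b^2+2)$. The remaining unknown, the integer $(U_1-u)/n$, can therefore be estimated from $Q$ with mean square error $2\sigma^2/\Delta$. By (7),

$$H(U_1|Q)\le\eta-\tfrac12\log(\Delta/2)+o(1). \tag{20}$$

For any $\varepsilon>0$ and large $\lambda$, we may thus take $t=\eta+\frac12\log\Delta+\varepsilon$ and $s=\eta-\frac12\log(\Delta/2)+\varepsilon$. The term $\eta$ cancels in (16). Letting $\lambda\to\infty$ and then $\varepsilon\to0$, we get

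$$d\to\frac{\log(\Delta/2)}{\log(\Delta^2/2)}=\frac12-\frac1{2\log(\Delta^2/2)}. \tag{21}$$

Substituting in (18) proves our main result.

*Theorem 1:* Let $K=3$ and $b\ne0$. Put $\Gamma=(m^2+2n^2)^2/2$ if $b=m/n$ in lowest terms, and $\Gamma=\infty$ if $b$ is irrational. Then

$$D\ge\frac32-\frac{1.5}{\log\Gamma},\qquad D_e\ge\left[\frac34-\frac{2.25}{\log\Gamma}\right]^+. \tag{22}$$

Since $\alpha>0$, the bounds (4) follow once we check that $\alpha\beta+1\le\Gamma$ for rational $b$. In that case $\Gamma=n^4\beta^2/2$.

If $b^2>3/2$, then $\sqrt{b^4+4}\le b^2+2$ gives $\alpha\le(\beta-1)/2$. As $\beta\ge2$, we get $\alpha\beta+1\le\beta^2/2\le\Gamma$.

If $0<b^2<6-4\sqrt2$, the numerator in (3) is at most 4, so $\alpha\le1/b^4$. As $n\ge1/|b|$, we get

$$\alpha\beta+1\le\frac{\beta}{b^4}+\frac{\beta}{2b^2}=\frac{\beta^2}{2b^4}\le\Gamma.$$

This completes the proof of the following.

*Theorem 2 ([1, Theorems 2 and 3]):* For $K=3$, both bounds in (4) hold whenever $0<b^2<6-4\sqrt2$ or $b^2>3/2$.

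*Remark 1:* For $b\notin\{0,\pm1\}$ we have $\Gamma\ge18$. Theorem 1 then gives $D>1$ and $D_e>0$, also between the two ranges in (3). For irrational $b$, the bound $D\ge3/2$ is due to [5].

*Remark 2:* As $s$ and $t$ approach their limits in (10), $d$ tends to $I(U_1;Q)/(H(Q)-H(U_1|Q))$. With the same digits, the formula of [7] gives $I(U_1;Q)/H(Q)$ per user, which tends to 0 for rational $b$ as $\lambda\to\infty$. The smaller denominator is the power saved by not transmitting $T_k$.

### D. $K>3$

Put $\kappa=K-1$, and let $S$, $V$ and $I_e$ involve all $\kappa$ interferers. By symmetry and conditional independence, the $\kappa$ terms in the chain rule expansion of $I_e$ are nondecreasing. The last $j$ terms therefore sum to at least $jI_e/\kappa$, and this sum is the multiple access constraint on any $j$ interferers. Hence Lemma 2 holds with $I_e/\kappa$ in place of $I_e/2$.

The input and the decoder are unchanged, and (17) holds with $b^2+\kappa$ in place of $\beta$. For irrational $b$, the choice $s=1$, $t=2\eta+\log\kappa$ gives the limit $d=\frac12$. For $b=m/n$, (19) and (20) hold with $\Delta=m^2+\kappa n^2$ and with $\Delta/\kappa$ in place of $\Delta/2$. This gives the limit $d=\log(\Delta/\kappa)/\log(\Delta^2/\kappa)$. In both cases,

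$$D\ge Kd,\qquad D_e\ge\frac{K(Kd-1)}{K-1}. \tag{23}$$

## V. ACHIEVABLE SECRECY RATES UNDER VERY STRONG INTERFERENCE

We now recover the remaining theorem of [1]. Let $K=3$, fix $P>0$ and $\varepsilon>0$, and suppose that

$$R\le\min\left\{\tfrac12\log\left(\frac12+\frac P{b^2P+1}\right),\ C(b^2P)\right\}. \tag{24}$$

### A. Source Node

We keep $T_k$ from (11), with $s=\eta-R+\varepsilon$. The digits are now sent one per channel use, as $\sqrt P\,(U_k-\mathbb EU)/(\sigma+1)$, so that $\ell=L$. The resulting power $P'$ is below $P$ and tends to $P$ as $\lambda\to\infty$.

### B. Destination Node

Let $Y$ be one output letter at destination 1. The best affine estimates of $S$ from $Y$, and of $U_1$ from $(Y,S)$, have mean square errors

$$\sigma^2\left(\frac12+\frac{P'}{b^2P'+1}\right)^{-1}\quad\text{and}\quad\frac{\sigma^2}{1+b^2P'}.$$

By (6), (7) and (24), we can fix $\lambda$ so large that $H(S|Y)<s$, $H(U_1|Y,S)<s$, $H(U)\ge\eta-\varepsilon$ and $H(S)\le\eta+\frac12+\varepsilon$.

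The integer $T_2+T_3$ lies in $(x-2,x]$, where $x=2^{Ls}\langle g,S^L\rangle$. As $L\to\infty$, Lemma 1 therefore recovers $S^L$ from $Y^L$ and $T_2+T_3$. It then recovers $U_1^L$ from $(Y^L,S^L)$ and $T_1$. Fixing $g$ as before, we again have (15).

### C. Equivocation Rate

Given $S^L$, the sum $T_2+T_3$ takes at most two values. Also, $H(T_2+T_3)\ge H(T_2)=H(T_1)$. Since $V$ depends on the inputs only through $S^L$,

$$I_e\le H(S^L|T_2+T_3)\le LH(S)-H(T_1)+1. \tag{25}$$

Combining (13), (15) and (25), we obtain

$$\frac{I_d-I_e/2}{L}\ge H(U)-\frac{H(S)+s}2-o(1)\ge\frac R2-\frac14-2\varepsilon-o(1).$$

Finally, the minimum in (24) equals $C(b^2P)$ exactly when $v=b^2P+1$ satisfies $v^2-v/2\le P$. Lemma 2 now gives the following.

*Theorem 3:* For $K=3$ and any $R$ satisfying (24), all users can simultaneously achieve the secrecy rate $[R/2-1/4]^+$. One may take $R=C(b^2P)$ whenever $b^2P\le\sqrt{P+1/16}-3/4$.

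*Remark 3:* This contains [1, Theorem 1], which gives $[R/2-1/2]^+$ under the additional assumption $b^2P+1<P$.

## VI. CONCLUSION

The achievability theorems of [1] for the symmetric Gaussian interference channel follow from one projection lemma, two entropy estimates and a standard wiretap code. For degrees of freedom, the input is a scaled fractional part, the decoder applies the projection lemma twice, and the leakage is bounded by the capacity left over at each destination. The argument covers every nonzero direct gain. We make no claim that the resulting lower bounds are tight.

## REFERENCES

[1] X. He and A. Yener, "K-user interference channels: Achievable secrecy rate and degrees of freedom," arXiv:0905.2643, 2009.

[2] S. Sridharan, A. Jafarian, S. Vishwanath, S. A. Jafar, and S. Shamai, "A layered lattice coding scheme for a class of three user Gaussian interference channels," arXiv:0809.4316, 2008.

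[3] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695, 2009.

[5] A. S. Motahari, S. Oveis Gharan, and A. K. Khandani, "Real interference alignment with real numbers," arXiv:0908.1208, 2009.

[6] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866, 2015.

[8] O. O. Koyluoglu, H. El Gamal, L. Lai, and H. V. Poor, "Interference alignment for secrecy," arXiv:0810.1187, 2008.

[9] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," arXiv:1305.7214, 2013.

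[10] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[12] J. M. Marstrand, "Some fundamental geometrical properties of plane sets of fractional dimensions," *Proc. London Math. Soc.* (3), vol. 4, 1954.

[13] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to algebraic network information theory," arXiv:1606.09548, 2016.

[15] A. Pastore, S. H. Lim, C. Feng, B. Nazer, and M. Gastpar, "A unified discretization approach to compute-forward: From discrete to continuous inputs," arXiv:2110.00132, 2021.

[16] T. Shin, "A Gaussian lower bound construction for the sum-difference constant," arXiv:2612.36044, 2026.

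[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
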